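# Smoothing-Free Gradient Error Bounds for Total Variation

Claude

*Autonomous unpublished manuscript*

A MEAN SQUARE BOUND FOR SIGNALS AND A COUNTEREXAMPLE FOR IMAGES

# Contents

1. Introduction
2. Measuring the error in the upper level gradient
3. Bounding the error for signals
4. Examples: tightness of the bound
5. Conclusion

# 1 Introduction

Let $y$ be noisy data and $u^\star\in\mathbb R^n$ the corresponding ground truth. The weight $\alpha$ of a smoothed total variation (TV) regulariser can be learnt from this pair by solving

$$\min_\alpha \tfrac12\|\hat u(\alpha)-u^\star\|^2\qquad\text{subject to}\qquad \hat u(\alpha)=\arg\min_u E(u;\alpha),\tag{1}$$

$$E(u;\alpha)=\tfrac12\|Bu-y\|^2+\tfrac\lambda2\|u\|^2+\alpha R(u),\qquad R(u)=\sum_e\rho((Au)_e).\tag{2}$$

Here $\rho$ smooths the absolute value on a scale $\gamma$, and $A$ takes differences across the edges of a graph. We speak of a *signal* when the graph is a path. We speak of an *image* when it is a rectangular grid, so that $R$ is anisotropic TV.

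In practice the gradient of (1) is computed from a lower level solution of accuracy $\delta_1$ and a linear solve of accuracy $\delta_2$. Pawley (2021, equation (9)) bounds the resulting error for signals. The constants in that bound do not involve $n$, but its leading term is proportional to $\delta_1/\gamma^2$. The report finds the bound loose by several orders of magnitude, and asks for a tighter one and for an *a priori* one. We study whether the dependence on $\gamma$ can be removed without introducing a dependence on $n$.

Existing analyses follow one of two routes. The first assumes a Lipschitz Hessian (Grazzi et al. 2020). Ehrhardt and Roberts (2023) obtain both *a priori* and *a posteriori* bounds in this way, but for (2) their Lipschitz constants diverge as $\gamma\to0$. The second treats nonsmooth problems directly. Its guarantees apply once the support has been identified (Bertrand et al. 2022), or contain a factor that diverges near points of nondifferentiability (Grazzi, Pontil, and Salzo 2024). Regularisation paths can have exponentially many such points (Mairal and Yu 2012). We know of no published bound for (2) that is uniform in both $\gamma$ and $n$.

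Since the unsmoothed solution path has kinks, we measure the error in mean square over $\alpha\in[1,2]$. We assume that $B^\top B+\lambda I$ is positive definite and that the lower level solver is stopped by the usual test on $\|\nabla E\|$. There are three results.

- **For signals, a uniform bound holds for every forward operator** (Theorem 3.1). Suppose $\rho$ is even and convex, with $\rho''$ Lipschitz and nonincreasing on $[0,\infty)$. Then the root mean square error is $O(\delta_1^s+\delta_2)$ with $s=c/\sqrt\kappa$. Here $c>0$ is absolute, and $\kappa$ is the condition number of $B^\top B+\lambda I$ after diagonal scaling, so $\kappa=1$ for the subsampling experiment of Pawley (2021). The implied constant depends only on bounds for the spectrum of this matrix, for $\|\nabla R(\hat u)\|$ and for $\|\hat u-u^\star\|$.
- **The order $\kappa^{-1/2}$ of the exponent is optimal** as $\kappa\to\infty$ (Theorem 4.2).
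- **For images, no bound in these quantities tends to zero with the tolerances**, even for denoising (Theorem 4.3). For any tolerance there is an image on which the stopping test leaves the sign of the computed gradient undetermined at every $\alpha\in[1,2]$.

The main difficulty is that TV is not separable. Taking the differences as variables makes it separable, but can increase the condition number by a factor of order $n^2$. We use instead the taut string description of one-dimensional TV as an obstacle problem (Mammen and van de Geer 1997), and prove time-averaged estimates for its contact sets. The use of maxima and minima of potentials to differentiate obstacle problems goes back to Mignot (1976). Gaining a little regularity beyond the energy space is an idea of Meyers (1963). Scalar precedents for our estimate (13) are the results on truncation in fractional Sobolev spaces of Bourdaud and Meyer (1991) and Musina and Nazarov (2019).

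Section 2 fixes the notation. Section 3 proves the bound, Section 4 constructs the two examples, and Section 5 lists what remains open.

# 2 Measuring the error in the upper level gradient

Write $W=B^\top B+\lambda I$ and suppose that $0\prec\mu I\preceq W\preceq MI$. Let $\kappa\le M/\mu$ be the least number for which some diagonal matrix $\Theta_0$ satisfies $\Theta_0\preceq W\preceq\kappa\Theta_0$.

**Definition 2.1** (Smoothing)**.** A *smoothing* is an even convex function $\rho\in C^2(\mathbb R)$ whose second derivative is Lipschitz and nonincreasing on $[0,\infty)$.

No bound on that Lipschitz constant will be used. Our examples use the piecewise cubic smoothing of Sherry et al. (2020), which has the constants quoted by Pawley (2021):

$$\rho_\gamma(0)=\rho_\gamma'(0)=0,\qquad\rho_\gamma''(x)=2(\gamma-|x|)_+/\gamma^2.$$

The class of smoothings is invariant under $\rho\mapsto\rho(a\,\cdot)/a$. Results on $[1,2]$ therefore transfer to any interval $[a,2a]$ by rescaling.

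Put

$$H(u;\alpha)=W+\alpha\nabla^2R(u),\qquad v(u;\alpha)=-H(u;\alpha)^{-1}\nabla R(u).$$

Then $\hat u'(\alpha)=v(\hat u;\alpha)$, and the exact upper level gradient is $(\hat u-u^\star)^\top v(\hat u;\alpha)$.

**Definition 2.2** (Worst-case error)**.** A pair $(\tilde u,\tilde w)$ is *admissible* at $\alpha$ if

$$\|\nabla E(\tilde u;\alpha)\|\le\mu\delta_1,\qquad\|H(\tilde u;\alpha)\tilde w-(\tilde u-u^\star)\|\le\delta_2.$$

Its inexact gradient is $-\nabla R(\tilde u)^\top\tilde w$. We denote by $\mathcal E_{\boldsymbol\delta}(\alpha)$ the largest absolute error of this gradient over all admissible pairs.

Let $\bar\Phi$ and $\bar b$ be upper bounds for $\|\nabla R(\hat u(\alpha))\|$ and $\|\hat u(\alpha)-u^\star\|$ on $[1,2]$. For an admissible point, strong convexity and the optimality condition give

$$\|\tilde u-\hat u\|\le\delta_1,\qquad\|\nabla R(\tilde u)-\nabla R(\hat u)\|\le(M+\mu)\delta_1.\tag{3}$$

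The inexact gradient equals $v(\tilde u;\alpha)^\top H(\tilde u;\alpha)\tilde w$, so its error is at most

$$\bar b\,\|v(\tilde u;\alpha)-v(\hat u;\alpha)\|+\|v(\tilde u;\alpha)\|(\delta_1+\delta_2).\tag{4}$$

Throughout, $c$ and $C$ are positive absolute constants whose values may change. In Section 3, $\lesssim$ and $O(\cdot)$ hide factors depending only on $\mu$ and $M$.

# 3 Bounding the error for signals

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for every signal problem, every smoothing and all $0<\delta_1\le\bar\Phi$, $\delta_2\ge0$,*

$$\|\mathcal E_{\boldsymbol\delta}\|_{L^2(1,2)}\lesssim\bar b\,\bar\Phi^{1-s}\delta_1^s+\bar\Phi(\delta_1+\delta_2),\qquad s=\frac c{\sqrt\kappa}.\tag{5}$$

Since $\|\hat u\|\le\|B^\top y\|/\mu$, one may take $\bar\Phi=(1+M/\mu)\|B^\top y\|$ and $\bar b=\|u^\star\|+\|B^\top y\|/\mu$. With this choice (5) is an *a priori* bound.

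In the proof we may assume $\inf\rho''>0$. Indeed, replace $\rho$ by $\rho+\varepsilon x^2/2$. The admissible points solve $\nabla E(u;\alpha)=r$ with $(\alpha,r)$ in a compact set, so they and their vectors $v$ converge uniformly as $\varepsilon\to0$.

## 3.1 Rewriting the regulariser as a network

Let $\nu$ be the symmetric measure on $\mathbb R$ defined by

$$\nu([0,\rho'(x)])=1/\rho''(x),\qquad x\ge0.\tag{6}$$

It is finite and nonnegative, and its only atom is at $0$.

Consider a network with a *spine* of nodes $0,\dots,n$, in which consecutive nodes are linked. The interior node $e$ represents the difference $(Au)_e=u_{e+1}-u_e$. It is also linked to *leaves* $(e,\tau)$, $\tau\in\mathbb R$, which are weighted by $\nu$. The nodes $0$, $n$ and $(e,0)$ are *grounded*.

A *potential* is a function $f$ on the nodes that is square integrable on the leaves and zero at the grounded nodes. With $\Theta=\sqrt{\kappa/2}\,\Theta_0$, define

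$$Df=\Big(\Theta^{-1/2}A^\top(f(e))_e,\ \big(f(e,\tau)-f(e)\big)_{e,\tau}\Big)\in\mathcal H:=\mathbb R^n\oplus L^2(\text{leaves}).$$

Thus $\mathcal H$ is an $L^2$ space over the links. Each component of $Df$ is a fixed multiple of the difference of $f$ across one link. This is the only place where we need the graph to be a path. It implies

$$\|D\max(f,g)\|^2+\|D\min(f,g)\|^2\le\|Df\|^2+\|Dg\|^2.\tag{7}$$

Also, if $f$ is formed from $f_1,\dots,f_m$ by maxima and minima, then $|Df|\le\max_i|Df_i|$ on each link.

To any $u\in\mathbb R^n$ we attach a potential $\mathsf q$. On the spine it equals $q_e=\rho'((Au)_e)$. On a leaf it equals $\min(q_e,\tau)$ for $\tau>0$ and $\max(q_e,\tau)$ for $\tau<0$. Set

$$\xi(e,\tau)=q_e-\mathsf q(e,\tau),\qquad\mathsf u=(\Theta^{1/2}u,\xi),\qquad\mathsf p=D\mathsf q=(\Theta^{-1/2}\nabla R(u),-\xi).$$

By (6), $\int\xi(e,\tau)\,d\nu(\tau)=(Au)_e$. Hence, for every potential $f$,

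$$\langle\mathsf u,Df\rangle=\int_{\text{leaves}}\xi f.\tag{8}$$

The *contact sets* of $u$ are

$$J^+=\{(e,\tau):0<\tau\le q_e\},\qquad J^-=\{(e,\tau):q_e\le\tau<0\}.$$

On $J^+$ the potential $\mathsf q$ has its largest possible value and $\xi\ge0$. On $J^-$ it has its smallest possible value and $\xi\le0$. On all other ungrounded leaves $\xi=0$. For two vectors $u^0,u^1$, identity (8) therefore gives

$$\langle\mathsf u^1-\mathsf u^0,\mathsf p^1-\mathsf p^0\rangle=\sum_{i=0,1}\sum_\pm\int_{J_i^\pm}|\xi^i|\,|\mathsf q^1-\mathsf q^0|\ge0.\tag{9}$$

Let $\Pi$ be the orthogonal projector onto the closed subspace $\{Df:f=0\text{ on }J^+\cup J^-\}$.

We next express $v=v(u;\alpha)$ in these terms. Put $\dot q_e=\rho''((Au)_e)(Av)_e$. Let $\dot\xi(e,\tau)=\dot q_e$ for $\tau$ in the closed segment between $0$ and $q_e$, and let $\dot\xi=0$ otherwise. Define

$$\dot{\mathsf u}=(\Theta^{1/2}v,\dot\xi),\qquad\dot{\mathsf p}=(\Theta^{-1/2}A^\top\dot q,-\dot\xi).$$

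By (6), $\int\dot\xi(e,\tau)\,d\nu(\tau)=(Av)_e$. So (8) holds for $\dot{\mathsf u},\dot\xi$, and $\Pi\dot{\mathsf u}=0$. Moreover, $\dot{\mathsf p}$ is $D$ of the potential equal to $\dot q_e$ on the spine and $\dot q_e-\dot\xi$ on the leaves, so $\Pi\dot{\mathsf p}=\dot{\mathsf p}$. The equation for $v$ becomes

$$\mathsf W_\alpha\dot{\mathsf u}+\dot{\mathsf p}=\mathsf f,\qquad\mathsf W_\alpha=\operatorname{diag}(\alpha^{-1}\Theta^{-1/2}W\Theta^{-1/2},I),\quad\mathsf f=(-\alpha^{-1}\Theta^{-1/2}\nabla R(u),0).\tag{10}$$

The spectrum of $\mathsf W_\alpha$ lies in $[(2\kappa)^{-1/2},(2\kappa)^{1/2}]$. Consequently, for any $x,z\in\mathcal H$ with residual $\mathsf r=\mathsf W_\alpha x+z-\mathsf f$,

$$\|x-\dot{\mathsf u}\|\lesssim\|\Pi x\|+\|(I-\Pi)z\|+\|\mathsf r\|.\tag{11}$$

To see this, note that $\zeta=(I-\Pi)x-\dot{\mathsf u}$ satisfies $\langle\zeta,\mathsf W_\alpha\zeta\rangle=\langle\zeta,\mathsf r-\mathsf W_\alpha\Pi x-(I-\Pi)z\rangle$.

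## 3.2 Estimating increments along a sequence

We shall apply (11) to difference quotients, so we must bound their projections. For a finitely supported sequence $(a_j)_{j\in\mathbb Z}$, scalar or in $\mathcal H$, write

$$[a]^2=\sum_{i<j}\frac{\|a_i-a_j\|^2}{(j-i)^{3/2}}.$$

Let $\bar a_I$ be the mean of $a$ over a finite integer interval $I$. The first lemma is a Hardy-type inequality.

**Lemma 3.2.** *Let $a$ be scalar and $S\subset\mathbb Z$. Let $d_j\in[1,\infty]$ satisfy $|j-j'|\ge\min(d_j,d_{j'})$ for distinct $j,j'\in S$. Then*

$$m_j:=\sup_{I\ni j}\min(1,d_j/|I|)\,|a_j-\bar a_I|\qquad\text{satisfies}\qquad\sum_{j\in S}m_j^2\le C[a]^2.$$

*Proof.* Put $V_k(j)^2=4^{-k}\sum_{|i-j|,|i'-j|\le2^k}|a_i-a_{i'}|^2$. Given $I\ni j$, let $I_k=\{i\in I:|i-j|<2^k\}$. If $k\ge1$ and $2^{k-1}<|I|$, then $I_{k-1}$ and $I_k$ have at least $2^{k-1}$ elements, so their means differ by at most $2V_k(j)$. Telescoping gives

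$$m_j\le4\sum_{k\ge1}\min(1,2^{-k}d_j)V_k(j).$$

The indices with $d_j\ge2^l$ are $2^l$-separated. For $0\le l\le k$, at most $3\cdot2^{k-l}$ of them lie within $2^k$ of a given $i$. Hence $\sum_{j\in S,\,|j-i|\le2^k}\min(1,2^{-k}d_j)^2\le C$. By Minkowski's inequality,

$$\Big(\sum_jm_j^2\Big)^{1/2}\le C\sum_k2^{-k}\Big(\sum_{|i-i'|\le2^{k+1}}|a_i-a_{i'}|^2\Big)^{1/2}\le C\sum_k2^{-k/4}[a].\qquad\square$$

For the rest of this subsection, $(u^j)_{j\in\mathbb Z}$ is an arbitrary sequence in $\mathbb R^n$ with finitely many changes. We write $\Delta\mathsf u_j=\mathsf u^{j+1}-\mathsf u^j$, $Q_j=\mathsf q^{j+1}-\mathsf q^j$ and $\Delta\mathsf p_j=DQ_j$.

**Lemma 3.3.** *There are potentials $\phi_j\ge0$, only finitely many nonzero, such that*

$$\phi_j=Q_j\text{ on }J_j^-,\qquad\phi_j=0\text{ on }J_j^+\cup J_{j+1}^-,\qquad\sum_j\|D\phi_j\|^2\le C[\Delta\mathsf p]^2.$$

*Proof.* Put $a=\Delta\mathsf p$. Take $\phi_j=0$ when $Q_j=0$, and treat the remaining even and odd $j$ separately. Choose an interval of $2^K$ integers whose dyadic subintervals of size two include all the pairs $\{j,j+1\}$ being treated.

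For $l<r$ let $c_{lr}=(\mathsf q^r-\mathsf q^l)/(r-l)$, so that $Dc_{lr}=\bar a_{[l,r)}$. Write $c_I=c_{\min I,\max I}$. For each dyadic $I$ with $|I|\ge2$, we construct a potential $G_I$ such that

$$G_I=c_I\quad\text{on }J_I^-:=\bigcup_{i\in I}J_i^-.$$

For the largest interval take $G_I=c_I$, with $K$ so large that $\|DG_I\|\le[a]$. If $|I|\ge4$ and $I$ has left and right halves $I_1,I_2$, put

$$\eta_I=c_I-\max_{l\in I_1}\min_{r\in I_2}c_{lr},$$

$$G_{I_1}=\max(G_I,\eta_I)+c_{I_1}-c_I,\qquad G_{I_2}=\min(G_I,\eta_I)+c_{I_2}-c_I.$$

At a leaf in $J_{I_1}^-$, the sequence $\mathsf q^i$ attains its minimum in $I_1$, so $\eta_I\le c_I=G_I$. At a leaf in $J_{I_2}^-$, it attains its minimum in $I_2$, so $\eta_I\ge c_I=G_I$. Both halves therefore inherit the required property.

Let $X_k^2$, $Y_k^2$ and $Z_k^2$ be the sums over $|I|=2^k$ of

$$\|DG_I\|^2,\qquad\|D\eta_I\|^2,\qquad\|D(c_{I_1}-c_I)\|^2+\|D(c_{I_2}-c_I)\|^2,$$

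respectively. By (7), $X_{k-1}\le(X_k^2+Y_k^2)^{1/2}+Z_k$. Thus

$$X_1\le\Big(X_K^2+\sum_kY_k^2\Big)^{1/2}+\sum_kZ_k.$$

Comparing means gives $Z_k^2\le C4^{-k}\sum_{|i-i'|\le2^k}\|a_i-a_{i'}\|^2\le C2^{-k/2}[a]^2$.

To bound $Y_k$, let $j(I)=\max I_1$ and $d_{j(I)}=|I|/2$. Over all dyadic $I$, these indices are distinct and satisfy the hypothesis of Lemma 3.2. Every interval $[l,r)$ in the definition of $\eta_I$ contains $j(I)$ and is shorter than $I$. On each link, therefore,

$$|D\eta_I|\le\max_{l,r}|D(c_I-c_{lr})|\le4m_{j(I)}.$$

Applying Lemma 3.2 on each link and integrating gives $\sum_kY_k^2\le C[a]^2$. Hence $X_1\le C[a]$.

Finally, set $\phi_j=\big(\min(G_{\{j,j+1\}},\,Q_j-Q_{j-1})\big)_+$. On $J_j^-$ we have $Q_{j-1}\le0\le Q_j=G_{\{j,j+1\}}$, so $\phi_j=Q_j$. On $J_j^+$ we have $Q_j-Q_{j-1}\le0$. On $J_{j+1}^-$ we have $G_{\{j,j+1\}}=Q_j\le0$. By (7), $\|D\phi_j\|^2\le\|DG_{\{j,j+1\}}\|^2+\|a_j-a_{j-1}\|^2$, and summing proves the claim. $\square$

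**Lemma 3.4.** *Fix $\iota\in\{0,1\}$. Let $\phi_j\ge0$ be potentials, only finitely many nonzero, such that $\xi^j\le0\le\xi^{j+\iota}$ on the leaves where $\phi_j>0$. Then*

$$\sum_j\langle\Delta\mathsf u_j,D\phi_j\rangle\le C[\Delta\mathsf u]\Big(\sum_j\|D\phi_j\|^2\Big)^{1/2}.$$

*Proof.* Put $a=\Delta\mathsf u$. By splitting the sum, we may let the indices of the $\phi_j$ range over a finite set of one parity. For two such indices $l<r$, define at each node

$$\psi_{lr}=\int_0^\infty\mathbf 1\big\{l,r\text{ are consecutive elements of }\{j:\phi_j>t\}\big\}\,dt.$$

On leaves where $\psi_{lr}>0$ we have $\xi^r\le0\le\xi^{l+\iota}$. So (8) gives $\langle\bar a_{[l+\iota,r)},D\psi_{lr}\rangle\le0$, and it suffices to bound

$$\sum_j\langle a_j,D\phi_j\rangle-\sum_{l<r}\langle\bar a_{[l+\iota,r)},D\psi_{lr}\rangle.\tag{12}$$

Fix a link, so that $a$ is scalar. For an index set $S$ and a vector $z\ge0$, define

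$$\Xi(S)=\sum_{j\in S}a_j-\sum_{l<r\text{ consecutive in }S}\bar a_{[l+\iota,r)},\qquad F(z)=\int_0^\infty\Xi(\{j:z_j>t\})\,dt.$$

Thus $F$ is the extension of $\Xi$ due to Lovász (1983). Up to the fixed multiple in $D$, the contribution of the link to (12) is the difference of $F((\phi_j)_j)$ between its two ends. We show that $F$ is $C[a]$-Lipschitz in the Euclidean norm. The lemma then follows from the Cauchy–Schwarz inequality over the links.

The function $F$ is continuous, and linear on each region where the order of the $z_j$ is fixed. In such a region, let $l<j<r$ be the nearest indices on either side of $j$ with a larger value of $z$. Take $l=-\infty$ or $r=\infty$ if there is none. The numbers $d_j=\min(j-l,r-j)$ satisfy the hypothesis of Lemma 3.2.

Suppose $l$ and $r$ are finite, and put $I'=[l+\iota,j)$, $I''=[j+\iota,r)$ and $I=[l+\iota,r)$. Then

$$\partial_jF=a_j-\bar a_{I'}-\bar a_{I''}+\bar a_I=\frac{r-j}{|I|}(a_j-\bar a_{I'})+\frac{j-l}{|I|}(a_j-\bar a_{I''}).$$

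The two coefficients are at most $\min(1,d_j/|I'|)$ and $\min(1,d_j/|I''|)$. Adjoining $j$ to either interval changes its length, and the deviation of its mean from $a_j$, by a factor of at most two each. Hence $|\partial_jF|\le8m_j$. The infinite cases follow by taking limits, because means over long intervals tend to zero. Lemma 3.2 now gives $\|\nabla F\|\le C[a]$. $\square$

**Proposition 3.5.** *Every sequence $(u^j)$ with finitely many changes satisfies*

1. $\sum_j\langle\Delta\mathsf u_j,\Delta\mathsf p_j\rangle\le C[\Delta\mathsf u][\Delta\mathsf p]$,
2. $\sum_j\|\Pi_j\Delta\mathsf u_j\|^2\le C[\Delta\mathsf u]^2$,
3. $\sum_j\|(I-\Pi_j)\Delta\mathsf p_j\|^2\le C[\Delta\mathsf p]^2$.

*Proof.* Replacing $u^j$ by $-u^j$ and $\tau$ by $-\tau$ reverses all signs and exchanges $J^+$ with $J^-$. We use this symmetry, and also reversal of the index $j$.

For the first claim, take $\phi_j$ from Lemma 3.3. It vanishes on $J_j^+\cup J_{j+1}^-$, so $\xi^j\le0\le\xi^{j+1}$ wherever it is positive. Therefore

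$$\int_{J_j^-}|\xi^j||Q_j|\le\int(\xi^{j+1}-\xi^j)\phi_j=\langle\Delta\mathsf u_j,D\phi_j\rangle.$$

Lemma 3.4 with $\iota=1$ bounds the sum over $j$. This handles one of the four terms in (9), and the two symmetries handle the others.

For the second claim, write $\Pi_j\Delta\mathsf u_j=Df_j$ with $f_j=0$ on $J_j^+\cup J_j^-$. Apply Lemma 3.4 with $\iota=0$ to the positive parts of the $f_j$, and its sign-reversed form to the negative parts. This gives

$$\sum_j\|Df_j\|^2=\sum_j\langle\Delta\mathsf u_j,Df_j\rangle\le C[\Delta\mathsf u]\Big(\sum_j\|Df_j\|^2\Big)^{1/2}.$$

For the third claim, the sign-reversed Lemma 3.3 gives potentials $\phi_j'$ equal to $-Q_j$ on $J_j^+$ and to $0$ on $J_j^-$. Then $Q_j-\phi_j+\phi_j'$ vanishes on both contact sets, so $\|(I-\Pi_j)DQ_j\|\le\|D\phi_j\|+\|D\phi_j'\|$. $\square$

## 3.3 Regularity of the solution path

Let $\mathsf u(t)$ and $\mathsf p(t)$ correspond to $\hat u(t)$ for $t\in[1,2]$, and extend them by constants to $\mathbb R$. These curves are Lipschitz, with derivatives $\dot{\mathsf u}$ and $\dot{\mathsf p}$ almost everywhere on $[1,2]$. In particular $\langle\mathsf u',\mathsf p'\rangle=0$. By (10) and (11), $\|\mathsf u'\|+\|\mathsf p'\|\lesssim\bar\Phi$.

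For $f\in L^2(\mathbb R;\mathcal H)$ and $0<\sigma\le1/8$, let $|f|_\sigma^2=\int|\omega|^{2\sigma}\|\hat f(\omega)\|^2d\omega$, with inner product $\langle\cdot,\cdot\rangle_\sigma$. Up to a factor depending only on $\sigma$, this equals

$$\iint\frac{\|f(t)-f(t')\|^2}{|t-t'|^{1+2\sigma}}\,dt\,dt'.$$Both $|\mathsf u'|_\sigma$ and $|\mathsf p'|_\sigma$ are finite. Indeed, $v$, $\dot q$ and $1/\rho''((A\hat u)_e)$ are Lipschitz in $t$, so (6) makes $\dot{\mathsf u}$ and $\dot{\mathsf p}$ Hölder continuous of order $1/2$ on $[1,2]$. The next lemma gives a bound that is uniform in $\rho$ and $n$.

Define

$$f^h(t)=\frac1h\int_t^{t+h}f,\qquad\Omega_h(f)^2=\int_0^h\big[(f^h(t+jh))_j\big]^2dt.$$

**Lemma 3.6.** *There is an absolute $c>0$ such that, with $\sigma=c/\sqrt\kappa$ and any $h>0$,*

$$|\mathsf u'|_\sigma+|\mathsf p'|_\sigma\lesssim\bar\Phi,\qquad\Omega_h(\mathsf u')+\Omega_h(\mathsf p')\lesssim\bar\Phi h^\sigma.$$

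*Proof.* By Plancherel's theorem,

$$\Omega_h(f)^2=\sum_{m\ge1}m^{-3/2}\|f^h(\cdot+mh)-f^h\|_{L^2}^2\le C\int\min(|h\omega|^{1/2},|h\omega|^{-2})\|\hat f\|^2d\omega.$$

So the second assertion follows from the first.

Apply Proposition 3.5(1) to the path sampled on $t+h\mathbb Z$, and integrate over $t\in[0,h]$. Since $\int\langle\mathsf u',\mathsf p'\rangle\,dt=0$, we obtain

$$-\int\Big(1-\frac{\sin^2(h\omega/2)}{(h\omega/2)^2}\Big)\operatorname{Re}\langle\widehat{\mathsf u'},\widehat{\mathsf p'}\rangle\,d\omega=\int\langle(\mathsf u')^h,(\mathsf p')^h\rangle\,dt\le C\,\Omega_h(\mathsf u')\Omega_h(\mathsf p').$$

Multiply by $h^{-1-2\sigma}$ and integrate over $h>0$. The left-hand side becomes $-\langle\mathsf u',\mathsf p'\rangle_\sigma$ times a finite constant that is at least $c/\sigma$. On the right, use Cauchy–Schwarz and $\int_0^\infty\min(x^{1/2},x^{-2})x^{-1-2\sigma}dx\le C$. This gives an absolute constant $C_0\ge4$ with

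$$-\langle\mathsf u',\mathsf p'\rangle_\sigma\le C_0\,\sigma\,|\mathsf u'|_\sigma|\mathsf p'|_\sigma\qquad(0<\sigma\le1/8).\tag{13}$$

Outside $[1,2]$, extend $\mathsf W_t$ by constants and $\mathsf f$ by zero. Let $x=\mathsf u'(t)-\mathsf u'(t')$ and $z=\mathsf p'(t)-\mathsf p'(t')$. By (10),

$$\mathsf W_tx+z=\mathsf g:=\mathsf f(t)-\mathsf f(t')-(\mathsf W_t-\mathsf W_{t'})\mathsf u'(t').$$

Here $\|\mathsf g\|\lesssim\bar\Phi|t-t'|$ if both points are in $[1,2]$, $\|\mathsf g\|\lesssim\bar\Phi$ if exactly one is, and $\mathsf g=0$ otherwise. Furthermore,

$$\langle\mathsf g,\mathsf W_t^{-1}\mathsf g\rangle\ge(2\kappa)^{-1/2}(\|x\|^2+\|z\|^2)+2\langle x,z\rangle.$$

Take $\sigma=1/(2C_0\sqrt{2\kappa})$ and integrate against $|t-t'|^{-1-2\sigma}$. By (13),

$$\big((2\kappa)^{-1/2}-C_0\sigma\big)\big(|\mathsf u'|_\sigma^2+|\mathsf p'|_\sigma^2\big)\lesssim\bar\Phi^2.$$

The first factor equals $\frac12(2\kappa)^{-1/2}$. $\square$

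## 3.4 Accounting for the inexact solves

*Proof of Theorem 3.1.* Put $h=(\delta_1/\bar\Phi)^{1/2}$, fix $t\in[0,h]$, and let $\alpha_j=t+jh$. For $\alpha_j\in[1,2]$, choose any admissible point $u^j$. For the other indices use the extended exact path.

Inequality (9) says that $\|\xi^1-\xi^0\|^2\le\langle u^1-u^0,\nabla R(u^1)-\nabla R(u^0)\rangle$ for any two vectors. Together with (3), this gives

$$\|\mathsf u^j-\mathsf u(\alpha_j)\|+\|\mathsf p^j-\mathsf p(\alpha_j)\|\lesssim\delta_1.$$

Let $x_j=\Delta\mathsf u_j/h$ and $z_j=\Delta\mathsf p_j/h$. They differ from $(\mathsf u')^h(\alpha_j)$ and $(\mathsf p')^h(\alpha_j)$ by $O(\delta_1/h)$, and do so at only $O(1/h)$ indices. Since $[a]\le C\|a\|_{\ell^2}$, Proposition 3.5 yields

$$\sum_j\big(\|\Pi_jx_j\|^2+\|(I-\Pi_j)z_j\|^2\big)\lesssim\Lambda(t)+\delta_1^2h^{-3},$$

where $\Lambda(t)=[((\mathsf u')^h(\alpha_j))_j]^2+[((\mathsf p')^h(\alpha_j))_j]^2$.

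Suppose $[\alpha_j,\alpha_{j+1}]\subset[1,2]$. Averaging (10) along the exact path over this interval shows that $(x_j,z_j)$ satisfies (10) at $(u^j,\alpha_j)$ with residual $O(\bar\Phi h+\delta_1/h)$. We apply (11) at these indices. There is at most one further $\alpha_j\in[1,2]$, and there we use $\|\dot{\mathsf u}^j\|\lesssim\bar\Phi$. Hence

$$\sum_{\alpha_j\in[1,2]}\|\dot{\mathsf u}^j-(\mathsf u')^h(\alpha_j)\|^2\lesssim\Lambda(t)+\delta_1^2h^{-3}+\bar\Phi^2.$$

This holds for every choice of admissible points, including the exact solutions. By the triangle inequality, the same bound holds for

$$\sum_{\alpha_j\in[1,2]}\max_{\tilde u}\|v(\tilde u;\alpha_j)-v(\hat u;\alpha_j)\|^2.$$

Integrating over $t$ and using Lemma 3.6 gives

$$\int_1^2\max_{\tilde u}\|v(\tilde u;\alpha)-v(\hat u;\alpha)\|^2d\alpha\lesssim\bar\Phi^2h^{2\sigma}+\delta_1^2h^{-2}+\bar\Phi^2h\lesssim\bar\Phi^2h^{2\sigma}.$$

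Substitution into (4) proves (5) with $s=\sigma/2$. $\square$

# 4 Examples: tightness of the bound

## 4.1 Passing from unsmoothed to smoothed problems

Both examples are built without smoothing. Call an edge *flat* for $u^0$ if $(Au^0)_e=0$. Call $(u^0,q^0)$ a *strict pair* if $|q_e^0|<1$ on the flat edges and $q_e^0=\operatorname{sign}(Au^0)_e$ on the others.

Let $V$ be the space of vectors whose differences vanish on all flat edges. Define $v^0\in V$ by the condition $Wv^0+A^\top q^0\perp V$.

**Lemma 4.1.** *Let $(u^0,q^0)$ be a strict pair and let $\varepsilon'>0$. For $\rho=\rho_\gamma$ and every sufficiently small $\gamma$, there is a point $\tilde u$ such that*

$$\|\tilde u-u^0\|+\|\nabla R(\tilde u)-A^\top q^0\|+\max_{\alpha\in[1,2]}\|v(\tilde u;\alpha)-v^0\|\le\varepsilon'.$$

*Proof.* Consider the convex function $\sum_{e\text{ flat}}\big(\rho_1((A\psi)_e)-q_e^0(A\psi)_e\big)$. It is coercive on $V^\perp$ and constant along $V$, so it has minimisers. Choose one for which the graph formed by the flat edges with $|(A\psi)_e|\le1$ has as few components as possible.

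No flat edge joins two of these components. Otherwise, add a constant to $\psi$ on one of them until the first flat edge leaving it reaches $|(A\psi)_e|=1$. This leaves $\rho_1'((A\psi)_e)$ unchanged on all flat edges, so it produces a minimiser with fewer components.

Put $\tilde u=u^0+\gamma(1-\eta)\psi$, with $\eta>0$ small. For small $\gamma$, the vector $\nabla R(\tilde u)$ is independent of $\gamma$. By the optimality of $\psi$, it tends to $A^\top q^0$ as $\eta\to0$. Also, $\gamma\nabla^2R(\tilde u)$ is a fixed positive semidefinite matrix with kernel exactly $V$. As $\gamma\to0$, the vector $v(\tilde u;\alpha)$ therefore converges, uniformly in $\alpha$, to the $v\in V$ with $Wv+\nabla R(\tilde u)\perp V$. Choose first $\eta$ and then $\gamma$. $\square$

## 4.2 Tightness of the exponent

The first example reproduces the iterated tent map, a device used for neural networks by Telgarsky (2016).

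**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. For every $\varepsilon\in(0,1/2]$ and integer $k\ge1$, there is a signal problem with $\rho=\rho_\gamma$, $\mu=c\varepsilon$, $M=C/\varepsilon$ and $\bar\Phi,\bar b\le C$ such that*

$$\|\mathcal E_{\boldsymbol\delta}\|_{L^2(1,2)}\ge4^{-\varepsilon k}\qquad\text{for }\delta_1=C2^{-k}/\varepsilon,\quad\delta_2=0.$$

These problems have $\kappa=O(\varepsilon^{-2})$. Letting $k\to\infty$ shows that (5) fails for them if $s>2\varepsilon$. For large $\kappa_0$, the best exponent valid for all signal problems with $\kappa\le\kappa_0$ is thus $\Theta(\kappa_0^{-1/2})$.

*Proof.* Let $\theta=1-\varepsilon$, $a_j=\frac12(\theta/2)^j$ and $n=4k+6$. Group $u_2,\dots,u_{n-1}$ into consecutive pairs. Let $m_1,m_2,\dots$ be their means, and let $x_0^+,x_0^-,\dots,x_k^+,x_k^-$ be their differences. Put $S_j=x_j^++x_j^-$ and $z_j=x_j^+-x_j^-$. Define

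$$\begin{aligned}G(u)={}&\tfrac12u_1^2+\tfrac12(u_n-10n)^2+\tfrac12\sum_i(m_i-10i)^2+\sum_{j=0}^kx_j^+x_j^-\\&+\frac1\varepsilon\big(z_0-u_1+\tfrac32\big)^2+\frac1\varepsilon\sum_{j=0}^{k-1}\big(z_{j+1}-\theta(S_j-a_j/2)\big)^2.\end{aligned}$$

The coordinates $u_1,u_n,m_i,S_j,z_j$ are orthogonal, with norms between $1/\sqrt2$ and $2$. Since $x_j^+x_j^-=(S_j^2-z_j^2)/4$, the quadratic part of $G$ splits into positive scalar terms and blocks in $(S_j,z_{j+1})$ and $(u_1,z_0)$. With $d=z-\theta S$ in the first case and $d=z-u_1$ in the second, these blocks satisfy

$$\frac{S^2-z^2}4+\frac{d^2}\varepsilon\ge\frac\varepsilon4S^2+\frac3{4\varepsilon}d^2,\qquad\frac{u_1^2}2-\frac{z^2}4+\frac{d^2}\varepsilon\ge\frac{u_1^2}8+d^2.$$

Hence $c\varepsilon I\preceq W:=\nabla^2G\preceq(C/\varepsilon)I$. Take $\lambda=c\varepsilon/2$ and $B=(W-\lambda I)^{1/2}$. For a suitable $y$, the quadratic part of (2) then equals $G$ up to a constant.

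For $\beta\in[1,2]$, define the nondecreasing signal $u^0(\beta)$ by

$$u_1=\beta,\quad u_n=10n-\beta,\quad m_i=10i,\quad x_j^\pm=\max(\pm z_j,0),$$

$$z_0=\beta-\tfrac32,\qquad z_{j+1}=\theta(|z_j|-a_j/2).$$

Then $|z_j|\le a_j$. The slope of $z_k$ alternates between $\theta^k$ and $-\theta^k$ on $2^k$ intervals of equal length.

Let $q^0=1-x_j^\mp/\beta$ on the edge carrying $x_j^\pm$, and let $q^0=1$ on all other edges. The squares multiplied by $1/\varepsilon$ vanish at $u^0$, and differentiation gives

$$\nabla G(u^0)+\beta A^\top q^0=0.\tag{14}$$

Thus $u^0(\beta)$ solves the unsmoothed problem. Both $\|A^\top q^0\|$ and $\|u^0(\beta)-u^0(1)\|$ are bounded by absolute constants. Since $\rho_\gamma\to|\cdot|$ uniformly, strong convexity gives $\hat u\to u^0$ uniformly in $\beta$, and hence also $\nabla R(\hat u)\to A^\top q^0$.

The pair $(u^0,q^0)$ is strict unless some $z_j$ vanishes. At a strict pair, differentiating (14) shows that $v^0=du^0/d\beta$. Apply Lemma 4.1 to one strict pair in each of the $2^k$ intervals.

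For any $\alpha\in[1,2]$, two of the chosen values of $\beta$ lie within $2^{1-k}$ of $\alpha$ and have opposite slopes. By (14), the corresponding points $\tilde u,\tilde u'$ are admissible for the stated $\delta_1$. Let $\zeta$ be the vector with $\zeta^\top u=z_k$. If $\varepsilon'$ is small enough, then

$$|\zeta^\top(v(\tilde u;\alpha)-v(\tilde u';\alpha))|\ge\theta^k.$$

Consider the two ground truths $u_\pm^\star=u^0(1)\pm2\zeta$, with errors $\mathcal E^\pm_{\boldsymbol\delta}$. Their inexact gradients at a given point differ by $4\zeta^\top v$. Comparing $\tilde u$ with $\tilde u'$ gives $2\mathcal E^+_{\boldsymbol\delta}+2\mathcal E^-_{\boldsymbol\delta}\ge4\theta^k$ at every $\alpha$. One of the two errors therefore has $L^2$ norm at least $\theta^k\ge4^{-\varepsilon k}$. $\square$

## 4.3 Failure of the bound for images

A constant region of a signal has at most two neighbours, whereas a constant region of an image can have many. In the next example, the grey level of a square rises with $\alpha$ through the levels of many long strips. It almost stops at each of them.

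**Theorem 4.3.** *For every $\delta_1>0$ there is an image problem with $B=I$, $\lambda=0$, $\mu=M=1$, $\rho=\rho_\gamma$, $\bar\Phi\le7$ and $\bar b\le26$ that has the following property. At every $\alpha\in[1,2]$ there are two admissible pairs, with $\delta_2=0$, whose inexact gradients are at least $1$ and at most $-1$ respectively. In particular, $\mathcal E_{\boldsymbol\delta}\ge1$ throughout $[1,2]$.*

*Proof.* Let $L$ be a large integer. All $O(\cdot)$ terms in this proof have absolute constants.

**The image.** The grid has $L+L^3$ columns. From bottom to top, it consists of a block of $N=2(L+L^3)$ rows, then $L$ middle rows, then another block of $N$ rows. The first $L$ columns of the middle rows form the *square*. The remaining $L^3$ pixels of middle row $i$ form *strip* $i$. Orient the edges upwards and rightwards. The data are

$$y=\begin{cases}-10,\ 10&\text{on the lower and upper blocks respectively},\\i/L^2&\text{on strip }i,\\5(L+1-2i)/L^2&\text{on row }i\text{ of the square}.\end{cases}$$

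Let $y^\circ$ be $y$ with the square set to zero, so that $\|y-y^\circ\|\le5$. Define two unit vectors. The vector $\chi_1$ equals $1/L$ on the square, and $\chi_2$ equals $1/N$ on the lower block and $-1/N$ on the upper block. Both vanish elsewhere. Take

$$u^\star=y^\circ-25\chi_1+4\chi_2.$$

**Two strict pairs.** Fix $\beta\in[1,2]$ and put $k=\lfloor\beta L/(1+2\beta)\rfloor$. Let $f_i=-1$ for $i<k$ and $f_i=1$ for $i>k$. We consider two cases:

$$\text{free: }f_k=-1,\ \ \ell=(k+\tfrac12)/L^2;\qquad\text{stuck: }f_k=0,\ \ \ell=k/L^2.$$

In both, the mean $\bar f$ of the $f_i$ is $1/(1+2\beta)+O(1/L)$. Let $u^0$ equal $\ell$ on the square, $i/L^2-\beta f_i/L^3$ on strip $i$, and $y+\beta\chi_2$ on the blocks. Define $q^0$ as follows.

- Along middle row $i$, it varies linearly from $0$ at the left border to $f_i$ on the edge joining square and strip. It then returns linearly to $0$ at the right border.
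- In the blocks it is zero on horizontal edges. Along each column it varies linearly from $0$ at the outer border to $1$ on the edge joining the block to the middle rows.
- Between consecutive strips it equals $1$.
- Between rows $i$ and $i+1$ of the square it equals

$$g_i=1-\frac5\beta\,\frac{i(L-i)}{L^2}+\frac1L\sum_{r\le i}(\bar f-f_r).$$

The last term has absolute value at most $2i(L-i)/L^2$, so $-3/4\le g_i<1$ for $0<i<L$. For large $L$ the strip levels increase strictly, and $f_i$ is the sign of the difference between strip $i$ and the square. Hence $(u^0,q^0)$ is a strict pair in both cases.

The vector $A^\top q^0$ equals $-\chi_2$ on the blocks, $f_i/L^3$ on strip $i$, and $y/\beta-\bar f/L$ on the square. Its norm is $O(1)$. It follows that $u^0-y+\beta A^\top q^0$ vanishes off the square and equals $\ell-\beta\bar f/L=O(L^{-2})$ on it. Thus

$$\|u^0-y+\beta A^\top q^0\|=O(1/L).\tag{15}$$

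**Their gradients.** In both cases, with the error measured in norm,

$$u^0=y^\circ+\frac\beta{1+2\beta}\chi_1+\beta\chi_2+O(1/L).\tag{16}$$

Since $W=I$, the vector $v^0$ is obtained by averaging $-A^\top q^0$ over each connected region on which $u^0$ is constant. In the free case the square is such a region. In the stuck case it belongs to a region of $L^2+L^3$ pixels, over which $-A^\top q^0$ sums to $O(L)$. Therefore

$$v^0_{\text{free}}=\frac{\chi_1}{1+2\beta}+\chi_2+O(1/L),\qquad v^0_{\text{stuck}}=\chi_2+O(L^{-1/2}).$$

Up to $O(L^{-1/2})$, the product $(u^0-u^\star)^\top v^0$ is at least $25/5-3=2$ in the free case. It equals $\beta-4\le-2$ in the stuck case.

**Smoothing.** Apply Lemma 4.1 with $\varepsilon'=1/L$ to both cases, for each $\beta\in\{1,1+1/L,\dots,2\}$. One value of $\gamma$ serves for these finitely many pairs.

Given $\alpha$, take the nearest $\beta$. By (15), both resulting points satisfy $\|\nabla E(\tilde u;\alpha)\|=O(1/L)$. For large $L$ they are admissible and have the required gradients.

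The exact solution is within $O(1/L)$ of these points. So (16) and $\nabla R(\hat u)=(y-\hat u)/\alpha$ give the stated bounds on $\bar\Phi$ and $\bar b$. $\square$

# 5 Conclusion

## 5.1 Conclusion

For signals, the factor $\gamma^{-2}$ in the bound of Pawley (2021) can be removed, uniformly in the signal length, once the error is measured in mean square over the parameter. The price is a Hölder dependence on the lower level tolerance, whose best exponent has order $\kappa^{-1/2}$ for large $\kappa$. For anisotropic TV on images, no bound depending only on $\mu$, $M$, $\bar\Phi$, $\bar b$ and the tolerances can tend to zero with the tolerances, even for denoising.

## 5.2 Future work

The constants in Theorem 3.1 have not been optimised, and for fixed $\gamma$ the earlier linear bounds are stronger as $\delta_1\to0$. For subsampling operators our exponent is an absolute constant, but we have not determined its best value. The theorem also does not by itself control the particular parameters visited by an upper level algorithm.

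In Theorem 4.3 the pixel values are bounded, but $\|y\|$ grows with the image. Whether images admit a bound that is uniform in $\gamma$ and $n$ but depends on $\|y\|$ remains open. So does the corresponding question for isotropic TV.
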